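\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Online Convex Aggregation in Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory is needed to compete online with the best convex combination of $d$ predictors, or equivalently with the best linear predictor of bounded $\ell_1$ norm. For a learner that keeps $S\le d/4$ bits between rounds, the minimax regret over $T$ rounds against an oblivious adversary is, up to logarithmic factors, $\min\{T,\ T/S+\sqrt{dT/S}\}$ for the square loss and $\min\{T,\ T/\sqrt{S}+\sqrt{dT/S}\}$ for the absolute loss. The upper bounds extend to all smooth convex losses and all Lipschitz convex prediction losses, respectively. A tight tradeoff was previously known for competing with the best single predictor. Our algorithm is an online gradient booster whose stages each use polylogarithmic memory and pass promising predictors on to later stages. As a corollary, $k$-sparse regression with a well-conditioned design can be solved to squared error $\epsilon$ from $\tO(kd/(S\epsilon))$ samples, which meets the rate in the lower bound of Steinhardt and Duchi.
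\end{abstract}

\section{Introduction}

Multiplicative updates can learn from an enormous number of features. Given $d$ bounded features, the exponentiated gradient algorithm~\citep{KW97} competes with every linear predictor of unit $\ell_1$ norm with regret $O(\sqrt{T\log d})$. The predictor being learned is also small, since for a smooth loss $O(1/\epsilon)$ features suffice to come within $\epsilon$ of the best average loss~\citep{SSZ10}. The algorithm, however, stores a weight for each of the $d$ features. When the features are conjunctions, substrings or decision stumps, this table can be far larger than the model it is used to find.

It is natural to ask what regret is possible with $S\ll d$ bits of memory. If the benchmark is the best \emph{single} feature, this is the experts problem, and a line of work~\citep{SWXZ22,PZ23,ACNS23,PR23} has shown that the answer is $\widetilde\Theta(\sqrt{dT/S})$. \citet{PR23}, who proved the matching upper bound, asked whether small-space algorithms exist for the learning and optimization problems built on the experts problem, and what the tradeoff is for structured classes of experts. The convex hull of $d$ predictors is a basic instance of both questions. Regression under a memory bound had been studied earlier, for independent data, by \citet{SD15}. Their upper and lower bounds differ by a factor of $1/\epsilon$, and their algorithm requires uncorrelated features.

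The main result of this paper is the tradeoff for the convex hull. For smooth losses the optimal regret is
\begin{equation}\label{eq:rate}
\widetilde\Theta\left(\min\left\{T,\ \frac TS+\sqrt{\frac{dT}{S}}\right\}\right).
\end{equation}
Here and below a tilde hides polylogarithmic factors. The term $T/S$ is the cost of storing a good combination, and $\sqrt{dT/S}$ is the cost of finding one good feature. So once there is room for the answer, finding the whole combination costs no more than finding a single feature. The upper bound needs no distributional assumption, and the algorithm reads at most $S$ features in each round.

We start from the idea behind online gradient boosting~\citep{BHKL15}. The steps of the Frank--Wolfe method~\citep{FW56} are run simultaneously by a chain of $N$ online linear learners, and each learner is trained on the gradient at the partial sum built by its predecessors. Information flows in one direction along the chain, so every learner faces losses that do not depend on its own random choices. This is essential here, because a learner with polylogarithmic memory cannot withstand an adaptive adversary~\citep{PR23}.

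Using that booster as a black box does not give \eqref{eq:rate}. With $N$ copies of the algorithm of \citep{PR23}, each holding $S/N$ bits, its regret is $\tO(T/N+\sqrt{dTN/S})$. The best choice of $N$ gives
\[
\tO\big(T/S+T^{2/3}(d/S)^{1/3}\big).
\]
Average regret $\epsilon$ then takes $d/(S\epsilon^3)$ rounds, against $d/(S\epsilon^2)$ in \eqref{eq:rate}. The loss arises because each stage searches the $d$ features alone. Our stages search together, even though they face different losses: a stage samples candidates both from the full list and from the memories of earlier stages. We show that every stage either makes progress on the loss or makes the features of the comparator easier for later stages to find. A logarithmic potential limits how often the second case can occur.

We also prove matching lower bounds, which hold for independent data and arbitrary predictions. Finally, we extend the algorithm to comparators of unknown norm and to sparse estimation.

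\subsection{Related Work}

Lower bounds of order $\sqrt{dT/S}$ for the experts problem are due to \citet{Shamir14} and \citet{SWXZ22}. \citet{PZ23} obtained sublinear regret in sublinear space against an oblivious adversary, \citet{ACNS23} improved the tradeoff, and \citet{PR23} made it nearly optimal. See \citep{Few26} for recent work on following few experts at a time. The benchmark in these results is one expert. They do not transfer to the convex hull by the usual linearization, because gradients taken at the learner's own prediction form an adaptive sequence. Nor does it help to treat sparse combinations as experts: there are $d^{\Theta(1/\epsilon)}$ of them, and the regret is polynomial in that number. For linear losses, Theorem~\ref{thm:main} gives a self-contained proof of the rate of \citep{PR23} in expectation.

For $k$-sparse regression with independent samples, \citet{SD15} proved that $\Omega(kd/(S\epsilon))$ samples are necessary, and that $\tO(kd/(S\epsilon^2))$ suffice under identity covariance. \citet{HK12} learn $\ell_1$-bounded regressors from few observed features per example, but they store $d$ weights.

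Several of our ingredients are borrowed. Keeping a pool of sampled experts, and improving a baseline learner repeatedly, go back to \citep{PZ23,PR23}. Our betting rule is the unbalanced two-expert algorithm of \citep{EKMW08,SNL14}. The eviction rule resembles a smooth histogram~\citep{BO07}, and the resampling of useful features is in the spirit of Clarkson's reweighting method~\citep{Clarkson95}. The lower bounds adapt the information arguments of \citep{Shamir14,SD15}. The main new steps are Lemmas~\ref{lem:pool} and~\ref{lem:stage}, which spread the cost of the search over the whole chain.

\section{Setup}

Let $\K$ be the probability simplex in $\R^d$, with vertices $e_1,\dots,e_d$. An oblivious adversary fixes differentiable convex functions $\ell_1,\dots,\ell_T$ on $\K$. In round $t$ the learner plays $w_t\in\K$ and then receives $\ell_t$. Its regret is
\[
R(T)\ :=\ \E\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\K}\sum_{t=1}^T\ell_t(w).
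\]

\paragraph{Loss functions.}
We call the losses \emph{$(G,\beta)$-regular} if, for all $t$, all $u,w\in\K$ and all $\eta\in[0,1]$,
\begin{equation}\label{eq:regular}
|\nabla\ell_t(w)\cdot(u-w)|\le G,\qquad
\ell_t(w+\eta(u-w))\le\ell_t(w)+\eta\nabla\ell_t(w)\cdot(u-w)+\frac{\beta\eta^2}{2}.
\end{equation}

\paragraph{Regression.}
The principal example is \emph{$\ell_1$ regression}. The learner sees $x_t\in[-1,1]^d$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. It suffers the square loss $(\hat y_t-y_t)^2$ or the absolute loss $|\hat y_t-y_t|$, and it competes with the predictors $x\mapsto\theta\cdot x$ for $\|\theta\|_1\le1$. These are the convex combinations of the $2d$ predictors $x\mapsto\pm x(i)$, so an algorithm for the simplex applies. The coordinates of $x_t$ may be the outputs of arbitrary base models.

\paragraph{Memory.}
A learner \emph{uses $S$ bits} if the state that it carries from one round to the next lies in $\{0,1\}^S$. It knows $t$, can draw fresh random bits, and can consult the current example and loss during the round. In the lower bounds it may also have an unlimited random seed for free, and $\hat y_t$ may be any function of the state, the seed and $x_t$.

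\section{An Online Boosting Algorithm with Shared Search}

Padding with zero losses, we assume that $T\ge2$ is a power of two. A \emph{scale} is a number $L\in\{1,2,4,\dots,T\}$. The \emph{windows} of scale $L$ are the $T/L$ consecutive blocks of $L$ rounds. Given the number of stages $N$, set
\begin{gather*}
r=1+\log_2T,\qquad P=r(r+1),\qquad \kappa=1+2\ln T,\qquad \nu=1+\log_2N,\\
\gamma=\frac{\ln T}{N},\qquad \eta=16\kappa\nu P\gamma .
\end{gather*}

Stage $j$ receives a point $w_t^{j-1}$ from its predecessor and moves it slightly towards a few vertices. The \emph{gain} of index $i$ for this stage is
\begin{equation}\label{eq:gain}
a_t^j(i)\ :=\ \frac1G\,\nabla\ell_t(w_t^{j-1})\cdot(w_t^{j-1}-e_i),\quad\text{rounded down to a multiple of }1/T.
\end{equation}
It lies in $[-1,1]$. We say that $i$ is \emph{profitable} for stage $j$ in a window of scale $L$ if its gains in that window sum to at least $\kappa\sqrt L$. These definitions apply to every index, although the algorithm evaluates them only for the indices it stores.

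For each scale $L$, stage $j$ keeps a \emph{pool} $\Pool_{j,L}$ of entries, ordered by age. An entry $p$ holds an index $i(p)$, a count $c(p)$ of the profitable windows that it has seen, and the sum $A(p)$ of its gains so far in the current window. Different entries may hold the same index. The \emph{level} of $p$ is $\lfloor\log_2c(p)\rfloor$, or $-\infty$ if $c(p)=0$. The entries carried over from the preceding window are the \emph{residents} of the pool. When $\tau$ rounds of the current window have been completed, the \emph{bet} of $p$ is
\begin{equation}\label{eq:bet}
b(p)\ :=\ \frac{Z}{1+Z},\qquad\text{where}\quad Z=\frac1T\exp\left(\frac{A(p)}{2\sqrt L}-\frac{\tau}{4L}\right).
\end{equation}

\begin{algorithm}[t]
\caption{Online boosting with shared search}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Number of stages $N$. All pools are initially empty.
\FOR{$t=1$ {\bfseries to} $T$}
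  \FOR{each stage $j$ and each scale $L$ for which a window begins at $t$}
    \STATE Form the list consisting of $1,\dots,d$ and the indices of all residents of $\Pool_{1,L},\dots,\Pool_{j-1,L}$, with repetitions. Draw an index uniformly from this list.\label{line:draw}
    \STATE Add an entry with this index and count $0$ to $\Pool_{j,L}$. Set $A(p)=0$ for all $p\in\Pool_{j,L}$.
  \ENDFOR
  \STATE Let $w_t^0=e_1$.
  \FOR{$j=1$ {\bfseries to} $N$}
    \STATE Let $w_t^j=w_t^{j-1}+\frac{\eta}{P}\sum_L\sum_{p\in\Pool_{j,L}}b(p)\,(e_{i(p)}-w_t^{j-1})$.\label{line:step}
  \ENDFOR
  \STATE Play $w_t^N$ and receive $\ell_t$.
  \STATE For every stage $j$ and each of its entries $p$, add $a_t^j(i(p))$ to $A(p)$.
  \FOR{each stage $j$ and each scale $L$ for which a window ends at $t$}
    \STATE Increment $c(p)$ for every $p\in\Pool_{j,L}$ with $A(p)\ge\kappa\sqrt L$.
    \STATE Simultaneously delete every $p\in\Pool_{j,L}$ such that $c(p)=0$, or such that a younger entry of $\Pool_{j,L}$ has level at least that of $p$.\label{line:delete}
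  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The procedure is given as Algorithm~\ref{alg:main}. Three of its features drive the analysis.
\begin{enumerate}
\item An entry earns about $\sqrt L$ in a profitable window and loses almost nothing in any other window. Trying a candidate is therefore harmless.
\item After one profitable window, an entry can be evicted only by a younger one that has earned a comparable amount. Evictions are therefore paid for.
\item An index that is resident in $c$ earlier stages appears at least $1+c$ times in the list of line~\ref{line:draw}. Useful indices therefore spread along the chain.
\end{enumerate}
Section~\ref{sec:upper} proves the following guarantee.

\begin{theorem}\label{thm:main}
Suppose that $N$ is large enough that $\eta\le1$, and let $\lambda=\ln(2NT)$. Algorithm~\ref{alg:main} uses $O(N\log^2T\,\log(dT))$ bits. On every sequence of $(G,\beta)$-regular losses, its regret satisfies
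\[
R(T)\ =\ O\left(\lambda^9\,\frac{\beta T}{N}+\lambda^5\,G\sqrt{T+\frac{dT}{N}}\right).
\]
\end{theorem}

In particular, for $\mathrm{polylog}(dT)\le S\le d$, taking the largest $N$ that fits in $S$ bits gives
\begin{equation}\label{eq:inS}
R(T)\ =\ \tO\left(\frac{\beta T}{S}+G\sqrt{\frac{dT}{S}}\right).
\end{equation}
Neither term can be improved.

\begin{theorem}\label{thm:tight}
Let $1\le S\le d/4$. The minimax regret of $\ell_1$ regression, over learners that use $S$ bits, is
\begin{align*}
&\widetilde\Theta\left(\min\left\{T,\ \frac{T}{S}+\sqrt{\frac{dT}{S}}\right\}\right)&&\text{for the square loss,}\\
&\widetilde\Theta\left(\min\left\{T,\ \frac{T}{\sqrt S}+\sqrt{\frac{dT}{S}}\right\}\right)&&\text{for the absolute loss.}
\end{align*}
The lower bounds lose no logarithmic factors, and they hold for independent, identically distributed examples.
\end{theorem}

\subsection{The parameters for common losses}\label{sec:params}

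We now deduce the upper bounds in Theorem~\ref{thm:tight}. Predicting zero has regret $O(T)$. This accounts for the first term of each minimum, and it also covers polylogarithmic values of $S$. For larger $S$ we use \eqref{eq:inS}. All predictions $z=\theta\cdot x_t$ lie in $[-1,1]$, which gives the following parameters.
\begin{enumerate}
\item The square loss is $(8,8)$-regular. The regret is $\tO(T/S+\sqrt{dT/S})$.
\item The logistic loss $\ln(1+e^{-y_tz})$ is $(2,1)$-regular, so it has the same bound.
\item Let $\varphi_t$ be any $1$-Lipschitz convex loss on $\R$, such as the absolute or hinge loss. Its Moreau envelope $\min_u\{\varphi_t(u)+(z-u)^2/(2\delta)\}$ lies between $\varphi_t-\delta/2$ and $\varphi_t$, and is $(2,4/\delta)$-regular. Running the algorithm on the envelopes with $\delta=1/\sqrt S$ gives regret $\tO(T/\sqrt S+\sqrt{dT/S})$.
\end{enumerate}
In these cases the algorithm needs $w_t^j$ only through the corresponding scalar prediction. A round takes $\tO(N)$ arithmetic operations and scalar function evaluations, and it reads only $x_t(1)$ and the features named in the pools.

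\section{Analysis}

We prove Theorem~\ref{thm:main} first, and then the lower bounds in Theorem~\ref{thm:tight}.

\subsection{Competing with convex combinations}\label{sec:upper}

The entries that survive line~\ref{line:delete} have distinct levels in $\{0,\dots,\log_2T\}$. A pool therefore has at most $r$ residents and $r+1$ entries, and a stage has at most $P$ entries. Since bets lie in $[0,1]$ and $\eta\le1$, line~\ref{line:step} produces a point of $\K$. Each $A(p)$ is a multiple of $1/T$ in $[-T,T]$, so an entry takes $O(\log(dT))$ bits. This proves the memory bound. It also shows that the list in line~\ref{line:draw} has length at most
\[
D\ :=\ d+Nr .
\]

The first two lemmas reduce the work of a stage to collecting profitable windows.

\begin{lemma}\label{lem:bet}
Let $a_1,\dots,a_L$ be the gains of an entry in a window of scale $L$, and let $b_1,\dots,b_L$ be its bets. Then
\[
\sum_{\tau=1}^Lb_\tau a_\tau\ \ge\ \sqrt L\cdot\one[\text{its index is profitable in the window}]-\frac{2\sqrt L}{T}.
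\]
\end{lemma}
\begin{proof}
Let $\alpha=1/(2\sqrt L)$, and let $Z_\tau$ be the value of $Z$ in \eqref{eq:bet} after $\tau$ rounds. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we have $Z_\tau=Z_{\tau-1}e^{\alpha a_\tau-\alpha^2}\le Z_{\tau-1}(1+\alpha a_\tau)$. Hence $1+Z_\tau\le(1+Z_{\tau-1})(1+\alpha b_\tau a_\tau)$. Taking logarithms and summing,
\[
\alpha\sum_\tau b_\tau a_\tau\ \ge\ \ln(1+Z_L)-\ln(1+Z_0)\ \ge\ \ln(1+Z_L)-1/T .
\]
The term $\ln(1+Z_L)$ is always nonnegative. In a profitable window $\ln Z_L\ge-\ln T+\kappa/2-1/4>0$, so this term is at least $\ln2>1/2$.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $m_{j,L}(i)$ be the number of windows of scale $L$ in which $i$ is profitable for stage $j$. Then
\[
\sum_{t=1}^Ta_t^j(i)\ \le\ \kappa\sqrt T+\kappa\sum_L\sqrt L\,m_{j,L}(i).
\]
\end{lemma}
\begin{proof}
We show by induction on the scale that the total gain in any window $I$ is at most $\kappa\sqrt{|I|}+\kappa\sum_{I'}\sqrt{|I'|}$, where $I'$ ranges over the profitable windows contained in $I$. This is immediate if $|I|=1$ or if $I$ is not profitable. Otherwise, add the bounds for the two halves of $I$. Their first terms sum to $\kappa\sqrt{2|I|}\le2\kappa\sqrt{|I|}$, and the second copy of $\kappa\sqrt{|I|}$ is supplied by the term $I'=I$.
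\end{proof}

Next we study one pool in isolation. The following lemma says that a frequently profitable index, once drawn, usually stays for good, unless the pool collects many profitable windows anyway.

\begin{lemma}\label{lem:pool}
Consider a pool for which the set of profitable indices in each window is fixed, and the indices $I_1,I_2,\dots$ drawn in successive windows are independent. Let $H$ be the total number of count increments made in the pool. Suppose that index $i$ is profitable in windows $s_1<\dots<s_{2u}$, and that $\Pr[I_{s_k}=i]\ge q$ for every $k$. Then
\[
\Pr[\,i\text{ is the index of a resident in each of the windows }s_{u+1},\dots,s_{2u}\,]\ \ge\ q\,(u-4\,\E H).
\]
\end{lemma}
\begin{proof}
Whether an entry is deleted depends only on that entry and on younger ones. The entire history of the entries created after window $s$ is therefore a function of $(I_{s'})_{s'>s}$. Call $k\in\{1,\dots,u\}$ \emph{safe} if an entry with index $i$, created in window $s_k$ and competing with the actual younger entries, would never be deleted. Whether $k$ is safe is determined by $(I_s)_{s>s_k}$.

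We claim that at most $4H$ values of $k$ are unsafe. Let $k$ be unsafe, and let $p$ be its hypothetical entry. This entry survives window $s_k$, because its count is then $1$ and there is no younger entry. So it is deleted at the end of a window $s>s_k$, on account of an actual younger entry $p'$. Before the increments of window $s$, the level of $p'$ was below that of $p$: either $p'$ was new, or both had survived the preceding deletion step. The level of $p'$ has thus just increased, so its count has just become $2^h$ for some integer $h\ge0$. The count of $p$ is less than $2^{h+1}$. Charge $k$ to the pair $(p',h)$.

The pair $(p',h)$ determines $s$. At the end of window $s$, the count of $p$ is at least $|\{k'\ge k: s_{k'}\le s\}|$. For different $k$ with $s_k\le s$, these numbers are distinct positive integers. Hence fewer than $2^{h+1}$ values of $k$ are charged to $(p',h)$. If the final count of $p'$ is $c$, its total charge is at most $\sum_{h:2^h\le c}2^{h+1}\le4c$. The final counts of all entries sum to $H$, which proves the claim.

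Let $F_k$ be the event that $k$ is safe and $I_{s_k}=i$, and let $F=F_1\cup\dots\cup F_u$. The event $F$ implies the event in the lemma, and it also implies $H\ge u$. Split $F$ according to the largest $k$ for which $F_k$ occurs. The draw $I_{s_k}$ is independent of the later draws, which determine both the safety of $k$ and the events $F_{k+1},\dots,F_u$. Therefore
\begin{align*}
\Pr[F]\ &\ge\ q\sum_{k=1}^u\Pr[k\text{ is safe, and none of }F_{k+1},\dots,F_u\text{ occurs}]\\
&\ge\ q\,\E\big[\one[F^c]\cdot|\{k: k\text{ is safe}\}|\big]\ \ge\ q\,\E[u-4H].
\end{align*}
The last inequality holds pointwise. On $F^c$ it is the claim, and on $F$ we have $u-4H\le0$.
\end{proof}

We return to the chain. Write $\E_j$ for expectation conditioned on all random choices of stages $1,\dots,j-1$ in all $T$ rounds. The losses are fixed in advance, and no stage reads anything from a later stage. This conditioning therefore fixes the points $w_t^{j-1}$, the gains $a_t^j(i)$, and all the lists from which stage $j$ draws. The draws of stage $j$ remain independent, so Lemma~\ref{lem:pool} applies to each of its pools.

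Let
\[
\Gamma_j\ :=\ \sum_{t=1}^T\sum_L\sum_{p\in\Pool_{j,L}}b(p)\,a_t^j(i(p))
\]
be the earnings of stage $j$, where the pools and bets are those of round $t$. Let $H_{j,L}$ be the number of increments made in $\Pool_{j,L}$. Summing Lemma~\ref{lem:bet} over the scales, the $T/L$ windows of each scale, and the at most $r+1$ entries in each window gives
\begin{equation}\label{eq:earn}
\sum_L\sqrt L\,H_{j,L}\ \le\ \Gamma_j+2P .
\end{equation}

To measure how far an index has spread, let $n_{j,L,s}(i)$ be the number of pools among $\Pool_{1,L},\dots,\Pool_{j,L}$ that have a resident with index $i$ in window $s$. Define
\[
\phi_{j,L}(i)\ :=\ \sum_{s=1}^{T/L}\ln\frac{1+n_{j,L,s}(i)}{1+n_{j-1,L,s}(i)},\qquad\qquad
\psi_j(i)\ :=\ \sum_LL\,\phi_{j,L}(i).
\]
Every term is nonnegative, and the sum over $j$ telescopes. On every run,
\begin{equation}\label{eq:potential}
\sum_{j=1}^N\psi_j(i)\ \le\ rT\ln(N+1)\ \le\ r\nu T .
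\end{equation}
The next lemma takes the place of the regret bound of a base learner. If an index has a large gain, then the stage either earns a polylogarithmic fraction of that gain or helps the index to spread.

\begin{lemma}\label{lem:stage}
For every stage $j$ and every index $i$,
\[
\sum_{t=1}^Ta_t^j(i)\ \le\ \kappa\nu\left(16\,\E_j\Gamma_j+32P+5\sqrt T+4\sqrt{Dr\,\E_j\psi_j(i)}\right).
\]
\end{lemma}
\begin{proof}
Condition on the earlier stages and fix a scale $L$. Abbreviate $n_s=n_{j-1,L,s}(i)$, so that $1\le1+n_s\le N$. Group the $m_{j,L}(i)$ profitable windows according to the integer $h$ for which $2^h\le1+n_s<2^{h+1}$. There are at most $\nu$ groups. Take a largest one, and drop one of its windows if its size is odd. This leaves $2u$ windows with a common value of $h$, where
\[
m_{j,L}(i)\ \le\ \nu\,(2u+1).
\]
In each of them, stage $j$ draws $i$ with probability at least $q=2^h/D$.

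Suppose that $u>8\,\E_jH_{j,L}$. By Lemma~\ref{lem:pool}, with probability at least $qu/2$ the index $i$ is resident in $\Pool_{j,L}$ in each of the last $u$ of these windows. Each such window contributes
\[
\ln\frac{2+n_s}{1+n_s}\ \ge\ \frac{1}{2+n_s}\ \ge\ 2^{-h-1}
\]
to $\phi_{j,L}(i)$. The factor $2^h$ cancels, and we obtain
\[
\E_j\phi_{j,L}(i)\ \ge\ \frac{2^hu}{2D}\cdot u\cdot2^{-h-1}\ =\ \frac{u^2}{4D}.
\]
So, whether or not the supposition holds, $u\le8\,\E_jH_{j,L}+2\sqrt{D\,\E_j\phi_{j,L}(i)}$. Consequently
\[
m_{j,L}(i)\ \le\ \nu\left(16\,\E_jH_{j,L}+4\sqrt{D\,\E_j\phi_{j,L}(i)}+1\right).
\]
Substitute this into Lemma~\ref{lem:dyadic}. We bound the first of the three resulting sums by \eqref{eq:earn}. For the second, the Cauchy--Schwarz inequality gives $\sum_L\sqrt{L\,\E_j\phi_{j,L}(i)}\le\sqrt{r\,\E_j\psi_j(i)}$. For the third, $\sum_L\sqrt L\le4\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
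Let $w^\star\in\K$ minimize the total loss. Define
\[
\Delta_j=\sum_{t=1}^T\big(\ell_t(w_t^j)-\ell_t(w^\star)\big),\qquad\qquad\psi_j=\sum_iw^\star(i)\,\psi_j(i).
\]
Line~\ref{line:step} is a step of size $\eta$ towards a point of $\K$. Bets are nonnegative and gains are rounded down, so \eqref{eq:regular} gives
\begin{equation}\label{eq:descent}
\Delta_j\ \le\ \Delta_{j-1}-\frac{\eta G}{P}\,\Gamma_j+\frac{\beta\eta^2T}{2}
\ =\ \Delta_{j-1}-16\kappa\nu\gamma G\,\Gamma_j+\frac{\beta\eta^2T}{2}.
\end{equation}
On the other hand,
\begin{align*}
\Delta_{j-1}\ &\le\ \sum_t\nabla\ell_t(w_t^{j-1})\cdot(w_t^{j-1}-w^\star)&&\text{(by convexity)}\\
&\le\ G+G\sum_iw^\star(i)\sum_ta_t^j(i)&&\text{(by \eqref{eq:gain})}\\
&\le\ G\kappa\nu\left(16\,\E_j\Gamma_j+32P+6\sqrt T+4\sqrt{Dr\,\E_j\psi_j}\right)&&\text{(by Lemma~\ref{lem:stage} and Jensen).}
\end{align*}
Use this to eliminate $\Gamma_j$ from the expectation of \eqref{eq:descent}. Applying Jensen's inequality once more,
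\[
\E\Delta_j\ \le\ (1-\gamma)\,\E\Delta_{j-1}+\gamma G\kappa\nu\left(32P+6\sqrt T+4\sqrt{Dr\,\E\psi_j}\right)+\frac{\beta\eta^2T}{2}.
\]
We unroll this recursion. Since $\Delta_0\le GT$ and $\gamma=(\ln T)/N\le1$, we have $(1-\gamma)^N\Delta_0\le G$. By the Cauchy--Schwarz inequality and \eqref{eq:potential},
\[
\sum_{j=1}^N\gamma(1-\gamma)^{N-j}\sqrt{\E\psi_j}\ \le\ \Big(\frac{\gamma}{2-\gamma}\Big)^{1/2}\Big(\sum_{j=1}^N\E\psi_j\Big)^{1/2}\ \le\ \sqrt{\gamma r\nu T}.
\]
Therefore
\[
R(T)=\E\Delta_N\ \le\ G+G\kappa\nu\left(32P+6\sqrt T+4r\sqrt{\nu\gamma DT}\right)+128\kappa^2\nu^2P^2\gamma\beta T .
\]
The theorem follows because $\kappa,\nu,r=O(\lambda)$, $P=O(\lambda^2)$, $\gamma\le\lambda/N$ and $D=d+Nr$.
\end{proof}

\subsection{Optimality}\label{sec:lower}

Each lower bound draws a parameter from a fixed prior and then draws the examples independently. We bound the average regret, so we may fix the learner's seed and treat the learner as deterministic. Write $M_t$ for its state after round $t$, and write $\hat y_t=g_t(M_{t-1},x_t)$.

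For $\|\theta\|_1\le1/2$, let $\mathcal D_\theta$ be the distribution in which $x$ is uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$ has conditional mean $\theta\cdot x$. Its density with respect to the uniform distribution is $1+y\,\theta\cdot x$. Let $Q_\theta$ be the law of $(M_1,\dots,M_T)$ when the examples come from $\mathcal D_\theta$.

\begin{lemma}\label{lem:info}
If $a>0$ and $\|\theta\|_1+a\le1/2$, then $\sum_{i=1}^d\KL(Q_\theta\,\|\,Q_{\theta+ae_i})\le3a^2ST$.
\end{lemma}
\begin{proof}
Fix a round and the preceding states. For a uniform example $(x,y)$, let $\pi(m)$ be the probability that the next state is $m$, and let $\mu_m=\E[yx\mid m]$. Under $\mathcal D_\theta$ the next state is $m$ with probability $\pi(m)(1+\theta\cdot\mu_m)$. Relative entropy is at most the $\chi^2$ divergence, and $1+(\theta+ae_i)\cdot\mu_m\ge1/2$. So the divergence of this transition under $\theta$ from the transition under $\theta+ae_i$ is at most $2a^2\sum_m\pi(m)\mu_m(i)^2$.

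For a uniform example, $z=yx$ is uniform on $\{\pm1\}^d$. By Jensen's inequality,
\[
e^{\|\mu_m\|_2^2}\ \le\ \E[e^{\mu_m\cdot z}\mid m]\ \le\ \frac{\E e^{\mu_m\cdot z}}{\pi(m)}\ \le\ \frac{e^{\|\mu_m\|_2^2/2}}{\pi(m)} .
\]
Thus $\sum_m\pi(m)\|\mu_m\|_2^2\le2\sum_m\pi(m)\ln(1/\pi(m))\le2S\ln2$, and the $d$ divergences sum to at most $3a^2S$. In the chain rule the preceding states are distributed according to $Q_\theta$ for every $i$, so we may sum this bound over the rounds.
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $1\le k\le d/2$ and $0<a\le1/(2k)$, with $a^2\le d/(12ST)$. There is a prior on vectors $\theta\in\{0,a\}^d$ with at most $k$ nonzero coordinates under which every function $\hat\theta$ of $(M_1,\dots,M_T)$ satisfies $\E\|\hat\theta-\theta\|_2^2\ge ka^2/16$.
\end{lemma}
\begin{proof}
Let $J$ be a uniformly random set of $k-1$ coordinates, and let $i$ be uniform outside $J$. Put $\theta^0=a\one_J$ and $\theta^1=\theta^0+ae_i$. By Lemma~\ref{lem:info}, the average of $\KL(Q_{\theta^0}\|Q_{\theta^1})$ is at most $6a^2ST/d\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

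Given $\theta^0$, the index $i$ is uniform over $d-k+1\ge k$ zero coordinates. Given $\theta^1$, it is uniform over the $k$ nonzero coordinates. Hence, averaging over $(J,i)$,
\[
\E\,\E_{\theta^0}\|\hat\theta-\theta^0\|_2^2+\E\,\E_{\theta^1}\|\hat\theta-\theta^1\|_2^2
\ \ge\ \frac{ka^2}{4}\,\E\Big[Q_{\theta^0}\big(\hat\theta(i)\ge\tfrac a2\big)+Q_{\theta^1}\big(\hat\theta(i)<\tfrac a2\big)\Big]\ \ge\ \frac{ka^2}{8}.
\]
The required prior chooses $\theta^0$ or $\theta^1$ with equal probability.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tight}]
Let $\hat\theta_t=\E_x[g_t(M_{t-1},x)\,x]$ for $x$ uniform on $\{\pm1\}^d$. It is a function of $M_{t-1}$. Under $\mathcal D_\theta$, the expected excess square loss over the comparator $\theta$ in round $t$ is
\[
\E(\hat y_t-\theta\cdot x_t)^2\ \ge\ \E\|\hat\theta_t-\theta\|_2^2,
\]
by Bessel's inequality. For each loss we prove the storage term and the search term separately.

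\emph{Square loss, storage.} Let $k=4S\le d$ and $a=1/(2k)$. Draw $\theta$ uniformly from $\{\pm a\}^k\times\{0\}^{d-k}$. Given $M_{t-1}$, the $k$ signs have entropy at least $k-S=3k/4$ bits. Suppose that they are guessed from $M_{t-1}$ with average error probability $p$. By Fano's inequality and concavity, the binary entropy of $p$ is at least $3/4$, so $p\ge1/5$. Apply this to the signs of $\hat\theta_t$. Each wrong sign costs at least $a^2$, so the regret is at least $Tka^2/5=T/(80S)$.

\emph{Square loss, search.} If $T>dS$, then $T/S\ge\sqrt{dT/S}$ and the preceding bound suffices. Otherwise let $k=\lceil\sqrt{3ST/d}\,\rceil\le2S\le d/2$ and $a=1/(2k)$. Lemma~\ref{lem:estimate} applies to each $\hat\theta_t$, so the regret is at least $T/(64k)=\Omega(\min\{T,\sqrt{dT/S}\})$.

\emph{Absolute loss, storage.} Use the first prior, with noiseless labels $y=\theta\cdot x$, so that the comparator has no loss. Let $\bar\theta_t$ minimize $\E_x|g_t(M_{t-1},x)-v\cdot x|$ over $v\in\R^d$. The triangle inequality and Khintchine's inequality give
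\[
\E_x|g_t(M_{t-1},x)-\theta\cdot x|\ \ge\ \tfrac12\,\E_x|(\bar\theta_t-\theta)\cdot x|\ \ge\ \|\bar\theta_t-\theta\|_2/\sqrt8 .
\]
If $\bar\theta_t$ gets $X$ of the $k$ signs wrong, then $\|\bar\theta_t-\theta\|_2\ge a\sqrt X\ge aX/\sqrt k$. As before $\E X\ge k/5$, so the regret is $\Omega(Ta\sqrt k)=\Omega(T/\sqrt S)$.

\emph{Absolute loss, search.} Let $a=\min\{1/2,\sqrt{d/(12ST)}\}$, draw $i$ uniformly, and use $\mathcal D_{ae_i}$. Clipping the predictions to $[-1,1]$ only helps the learner, and then the loss is $1-y\hat y$. The expected excess loss over the comparator $e_i$ in round $t$ is $a\,\E[1-\hat\theta_t(i)]$. Since $\|\hat\theta_t\|_2\le1$, no coordinate of $\hat\theta_t$ exceeds $1$, and at most one reaches $3/4$. Under $Q_0$, the event $\hat\theta_t(i)\ge3/4$ thus has average probability at most $1/d\le1/4$. By Lemma~\ref{lem:info} and Pinsker's inequality, its average probability under $Q_{ae_i}$ is at most $3/4$. The regret is therefore at least $aT/16=\Omega(\min\{T,\sqrt{dT/S}\})$.
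\end{proof}

\section{Variants of the boosting algorithm}

Both variants below use \eqref{eq:inS} as a black box.

\subsection{Competing with the span}

A bound on the norm of the comparator need not be known in advance.

\begin{corollary}
Let $\mathrm{polylog}(dT)\le S\le d$. For the square loss there is a learner using $S$ bits whose regret against every $\theta\in\R^d$ is $\tO(W^2T/S+W\sqrt{dT/S})$, where $W=\max\{1,\|\theta\|_1\}$.
\end{corollary}
\begin{proof}
Let $\varphi_t(z)$ equal $(z-y_t)^2$ on $[-1,1]$, and continue it along its tangents outside this interval. This convex function is at most the square loss, and clipping $z$ to $[-1,1]$ does not increase it. On the $\ell_1$ ball of radius $W'$ it is $(8W',8W'^2)$-regular. Run one copy of Algorithm~\ref{alg:main} on these losses for each $W'\in\{1,2,4,\dots,T\}$, and clip the predictions of each copy. Combine the $r$ copies by exponential weights, with losses rounded to multiples of $1/T$. This takes $O(\log^2T)$ further bits and adds $\tO(\sqrt T)$ regret. If $W\le T$, apply \eqref{eq:inS} to the copy with $W\le W'<2W$. If $W>T$, the claim is trivial.
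\end{proof}

\subsection{Improvements for sparse estimation}

Suppose that the examples are independent copies of $(x,y)$, where $y=\theta^\star\cdot x+\xi$ and $\theta^\star$ is $k$-sparse with $\|\theta^\star\|_2\le1$. Assume that $\|x\|_\infty\le1$, $|\xi|\le\sigma$ and $\E[\xi\mid x]=0$. Assume also that, for known positive constants $c_0,c_1$ and all $v$,
\[
\E(v\cdot x)^2\ge c_0\|v\|_2^2,\qquad\qquad\E(v\cdot x)^4\le c_1\|v\|_2^4 .
\]
The covariance is otherwise unknown. We restart the algorithm on shrinking $\ell_1$ balls, following \citet{ANW12}.

\begin{corollary}
Let $0<\epsilon<1/2$ and $k\cdot\mathrm{polylog}(d(1+\sigma)/\epsilon)\le S\le d$. There is a one-pass algorithm using $S$ bits that outputs $\hat\theta$ with $\E\|\hat\theta-\theta^\star\|_2^2\le\epsilon$ from
\[
\tO\left(\frac{kd}{S}\left(1+\frac{\sigma^2}{\epsilon}\right)\right)\quad\text{samples.}
\]
\end{corollary}
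\begin{proof}
There are $n_0=O(\log(1/\epsilon))$ epochs. Each starts with a $k$-sparse center $\theta_0$ satisfying $\|\theta_0-\theta^\star\|_2\le\rho$, and halves $\rho$. Initially $\theta_0=0$ and $\rho=1$, and we stop when $\rho^2\le\epsilon$.

The $\ell_1$ ball of radius $W=\sqrt{2k}\,\rho$ around $\theta_0$ contains $\theta^\star$. Let $h=\rho\sqrt{c_1/c_0}$. Let $\varphi$ be the Huber loss that equals $z^2/2$ for $|z|\le\sigma+h$ and continues along its tangents. The losses $\varphi(\theta\cdot x_t-y_t)$ are $(2W(\sigma+h),4W^2)$-regular on the ball. Run Algorithm~\ref{alg:main} with horizon $n$, stop at a uniformly random round, and let $\bar\theta$ be the point played there. With $f(\theta)=\E\varphi(\theta\cdot x-y)$, the bound \eqref{eq:inS} gives
\begin{equation}\label{eq:otb}
\E f(\bar\theta)-f(\theta^\star)\ =\ \tO\left(\frac{k\rho^2}{S}+\rho(\sigma+\rho)\sqrt{\frac{kd}{Sn}}\right).
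\end{equation}

Since $|\xi|\le\sigma$, we have $\varphi(z-\xi)-\varphi(-\xi)+\xi z\ge\frac12\min\{|z|,h\}^2$ for all $z$. Therefore $f(\theta^\star+v)-f(\theta^\star)\ge\frac12\E\min\{|v\cdot x|,h\}^2\ge0$. When $\|v\|_2=\rho/8$,
\[
\E\min\{|v\cdot x|,h\}^2\ \ge\ \E(v\cdot x)^2-\frac{\E(v\cdot x)^4}{h^2}\ \ge\ \frac{c_0\rho^2}{128},
\]
and the left side does not decrease when $v$ is scaled up. By the assumption on $S$, some $n=\tO((kd/S)(1+\sigma^2/\rho^2))$ makes \eqref{eq:otb} at most $c_0\rho^2/(2560n_0)$. Markov's inequality then gives $\|\bar\theta-\theta^\star\|_2\le\rho/8$ with probability at least $1-1/(10n_0)$. Keeping the $k$ largest coordinates of $\bar\theta$ in magnitude at most doubles this error. Rounding them to multiples of $\rho/(4\sqrt k)$ adds at most $\rho/4$. The result is the next center, and it takes $\tO(k)$ bits.

The final center is within $\sqrt\epsilon$ of $\theta^\star$ with probability at least $9/10$. Repeat the procedure $O(\log(1/\epsilon))$ times on fresh samples, and select the result whose median distance to the results is smallest. It is within $3\sqrt\epsilon$ of $\theta^\star$ with probability at least $1-\epsilon$. After projection onto the unit Euclidean ball, its expected squared error is at most $13\epsilon$. Rescaling $\epsilon$ completes the proof.
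\end{proof}

For constant $\sigma$ the sample size is $\tO(kd/(S\epsilon))$. This is the rate in the lower bound of \citet{SD15}, and it is smaller by a factor of $1/\epsilon$ than the rate of their algorithm. Under our exact assumptions, with $\sigma=3/2$, the matching lower bound for $k\le d/2$ and $\epsilon\le1/(128k)$ follows from Lemma~\ref{lem:estimate} with $a^2=32\epsilon/k$.

\section{Conclusions and Future Work}

We determined the memory--regret tradeoff for competing with the convex hull of $d$ predictors, up to logarithmic factors, for both smooth and Lipschitz prediction losses. The chain of online gradient boosting keeps the problem of each stage oblivious, and passing candidates along the chain lets $N$ small stages search as efficiently as one large learner.

The logarithmic factors in Theorem~\ref{thm:main} are large, and we have not tried to optimize them. Two further questions remain open. One is whether $T$ can be replaced by the loss of the comparator in the term $\sqrt{dT/S}$. The other is to find the tradeoff for the convex hull against an adaptive adversary, to which our analysis does not apply.

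\end{document}
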